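# On the Variance of an Edge Corrected Delaunay Estimator for Square Integrable Intensity Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** For a stationary Poisson process of intensity $\lambda$ observed on all of $\mathbb{R}^d$, the Delaunay tessellation field estimator is known to be unbiased with variance $c_d\lambda^2$. In this paper we extend this result to Poisson processes with intensity function $nf$ in a bounded convex window. After a mass preserving edge correction, and for every square integrable $f$, the mean divided by $n$ tends to $f$ in $L^2$ and the variance divided by $n^2$ tends to $c_df^2$ in $L^1$ as $n\to\infty$. The conclusion fails without square integrability, and it fails for the uncorrected estimator. The main tool is an $L^p$ inequality, $1\le p<3$, for locally stable point processes, with a constant that depends only on $d$ and $p$.

## 1 Introduction

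Let $\Phi$ be a simple point process on $\mathbb{R}^d$, $d\ge1$, whose first order moment measure $\Lambda$ has a locally integrable density $\lambda$, the *intensity function*. The process is observed in a non-empty, open, bounded and convex window $A$, where it has $N(A)$ points. We write $|\cdot|$ for volume and $b(x,r)$ for the open ball with centre $x$ and radius $r$. An estimator of $\lambda$ is *mass preserving* if its integral over $A$ equals $N(A)$.

The Delaunay tessellation field estimator (DTFE) $\widehat\lambda_D$ of Schaap and Van de Weygaert (2000) is mass preserving and needs no bandwidth. For its piecewise constant version, Van Lieshout (2012, Theorem 1) proved that if $\Phi$ is a stationary Poisson process and the estimator is computed from the whole of $\Phi$, then

$$\mathbb{E}\,\widehat\lambda_D(0)=\lambda,\qquad \operatorname{Var}\widehat\lambda_D(0)=c_d\lambda^2, \tag{1}$$

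where $c_d$ depends only on the dimension. The estimator, however, was designed for finite patterns whose intensity has peaks, jumps and voids. It is therefore of interest to know what remains of Eq. 1 for such patterns.

On the line, Van Lieshout (2009) gave integral formulae for general Poisson intensity functions. For the related Voronoi estimator, Barr and Schoenberg (2010) established approximate unbiasedness for inhomogeneous planar Poisson processes. Devroye et al. (2017) showed that the limit law of the rescaled probability content of a Voronoi cell does not depend on the sampling density. We are not aware of a counterpart of Eq. 1 for inhomogeneous processes in dimension $d\ge2$. A local limit theorem does not suffice for this, because the DTFE is a sum of reciprocal volumes and Delaunay cells can be arbitrarily flat.

The paper is organised as follows. In Section 2 we show that, for Poisson processes in a window, the DTFE has infinite integrated variance, and we propose an edge correction. Section 3 contains a moment inequality for locally stable point processes. In Section 4 we use it to prove that the corrected estimator satisfies Eq. 1 asymptotically, in an integrated sense, for every square integrable Poisson intensity function. A short discussion follows, and the proofs are collected in the Appendix.

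## 2 Mass Preserving Edge Correction

Let $\varphi$ be a finite pattern of at least $d+1$ points in general quadratic position. This means that any $d+1$ of its points are affinely independent and no $d+2$ lie on a sphere. A *Delaunay cell* is a closed simplex spanned by $d+1$ points of $\varphi$ whose open circumball contains no point of $\varphi$. These cells tile the convex hull $\operatorname{conv}\varphi$ (see e.g. Møller 1994). The union of the cells with vertex $x$ is the *contiguous Voronoi cell* $W(x\mid\varphi)$. We abbreviate $W(x\mid\Phi\cap A)$ to $W(x)$.

Off the cell boundaries, which form a null set and are ignored below, the DTFE studied by Van Lieshout (2012) is

$$\widehat\lambda_D(x_0)=\sum_{x\in\Phi\cap A}\frac{1\{x_0\in W(x)\}}{|W(x)|}. \tag{2}$$

If $N(A)\le d$, it is set to $N(A)/|A|$.

Call $x\in\varphi$ an *inner point* if it lies in the interior of $\operatorname{conv}\varphi$. Let $I$ be the set of inner points of $\Phi\cap A$, and $H$ the number of remaining points of $\Phi\cap A$. The contiguous Voronoi cell of a point that is not inner may consist of a single flat simplex. We therefore spread the mass of such points evenly over the window and set

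$$\widehat\lambda_I(x_0)=\sum_{x\in I}\frac{1\{x_0\in W(x)\}}{|W(x)|},\qquad \widehat\lambda_E(x_0)=\widehat\lambda_I(x_0)+\frac{H}{|A|}. \tag{3}$$

The *edge corrected DTFE* $\widehat\lambda_E$ is mass preserving, has no tuning parameter, and uses the same tessellation as Eq. 2. The next result shows that a correction is needed, and that finite third moments cannot be expected of the corrected estimator.

**Proposition 1** *Let $\Phi$ be a Poisson process with $\Lambda(A)>0$. Then*

$$\int_A\operatorname{Var}\widehat\lambda_D(x_0)\,dx_0=\infty.$$

*If $\lambda$ is bounded away from zero on some ball in $A$, then also $\int_A\mathbb{E}[\widehat\lambda_I(x_0)^3]\,dx_0=\infty$.*

## 3 Moments of Tessellation Based Estimators

Let $\beta:\mathbb{R}^d\to[0,\infty)$ be locally integrable. We say that $\Phi$ is *locally stable with bound $\beta$* if

$$\mathbb{E}\sum_{x\in\Phi}h(x,\Phi\setminus\{x\})\le\int\mathbb{E}[h(x,\Phi)]\,\beta(x)\,dx \tag{4}$$

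for all measurable $h\ge0$. By the formula of Nguyen and Zessin (1979), this holds whenever $\Phi$ has a Papangelou conditional intensity that is at most $\beta(x)$ at $x$. Poisson processes satisfy Eq. 4 with equality for $\beta=\lambda$. Strauss, hard core and area-interaction processes are further examples (see Van Lieshout 2000).

Iterating Eq. 4 shows that all product densities exist and are bounded by products of $\beta$. Hence, almost surely, $\Phi$ is in general quadratic position, $\beta$ is positive at its points, and a given location lies on no cell boundary.

**Theorem 1** *Let $1\le p<3$. There are constants $C=C(d,p)<\infty$ and $\delta=\delta(p)>0$ such that, for every window $A$, every locally stable $\Phi$ with bound $\beta$ and every $M>0$,*

$$\int_A\mathbb{E}\left[\widehat\lambda_I(x_0)^p\,1\{\widehat\lambda_I(x_0)>M\}\right]dx_0\le C\int_A\lambda(x)\,\beta(x)^{p-1}\min\left\{1,\frac{\beta(x)}{M}\right\}^{\delta}dx. \tag{5}$$

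*In particular,*

$$\int_A\mathbb{E}\left[\widehat\lambda_I(x_0)^p\right]dx_0\le C\int_A\lambda(x)\,\beta(x)^{p-1}\,dx. \tag{6}$$

*For $1\le p<2$, both inequalities also hold for $\widehat\lambda_D\,1\{N(A)>d\}$ in place of $\widehat\lambda_I$.*

By Proposition 1, the restrictions $p<3$ and $p<2$ are sharp in every dimension. For a Poisson process, the right hand side of Eq. 6 is $C\int_A\lambda^p$. Since $H\le N(A)$ and $\Lambda(A)^2\le|A|\int_A\lambda^2$, every Poisson process satisfies

$$\int_A\operatorname{Var}\widehat\lambda_E(x_0)\,dx_0\le 2\,(C(d,2)+1)\int_A\lambda(x)^2\,dx+\frac{2\Lambda(A)}{|A|}.$$

The proof of Theorem 1 starts from a deterministic fact: *the contiguous Voronoi cell of a point has at least the volume of the simplex spanned by the point and its $d$ nearest neighbours*, even when that simplex is not a Delaunay cell. For inner points a stronger inequality holds, which involves one more neighbour and accounts for the wider range of $p$ (Lemma 1).

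For stationary processes, the Poisson assumption behind Eq. 1 can now be relaxed.

**Corollary 1** *Let $\Phi$ be stationary with intensity $\lambda$, almost surely non-empty, and locally stable with a constant bound $\beta$. Then the estimator $\widehat\lambda_D(0)$ computed from the whole of $\Phi$ is unbiased, with second moment*

$$\lambda\,\mathbb{E}_0\left[\frac{1}{|W(0\mid\Phi)|}\left\{1+\sum_{y\in\Phi\setminus\{0\}}\frac{|W(0\mid\Phi)\cap W(y\mid\Phi)|}{|W(y\mid\Phi)|}\right\}\right],$$

*where $\mathbb{E}_0$ is the Palm expectation at the origin. Moreover, $\mathbb{E}[\widehat\lambda_D(0)^p]\le2^dC(d,p)\,\lambda\beta^{p-1}$ for $1\le p<3$.*

The two identities follow from the standard Palm calculation, as in Van Lieshout (2012) and, for the mean of the Voronoi estimator, Moradi et al. (2019). The moment bound is the part that requires Theorem 1.

## 4 The Inhomogeneous Poisson Process

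Write $Z$ for the value at the origin of the DTFE of a unit intensity Poisson process on $\mathbb{R}^d$. By Eq. 1, $\mathbb{E}Z=1$ and $\operatorname{Var}Z=c_d$. By Corollary 1, $\mathbb{E}Z^p<\infty$ for $1\le p<3$. Our main result is the following.

**Theorem 2** *Let $f\ge0$ be integrable on $A$. For real $n\ge1$, compute the estimators from a Poisson process $\Phi_n$ on $A$ with intensity function $nf$. Then the following hold as $n\to\infty$.*

*(i) If $\int_Af^2<\infty$, then*

$$\int_A\left(\frac{\mathbb{E}\,\widehat\lambda_E(x_0)}{n}-f(x_0)\right)^2dx_0\to0,\qquad\int_A\left|\frac{\operatorname{Var}\widehat\lambda_E(x_0)}{n^2}-c_df(x_0)^2\right|dx_0\to0.$$

*If $\int_Af^2=\infty$, then $n^{-2}\int_A\operatorname{Var}\widehat\lambda_E(x_0)\,dx_0\to\infty$.*

*(ii) If $1\le p<3$ and $\int_Af^p<\infty$, then*

$$\int_A\mathbb{E}\left|\frac{\widehat\lambda_E(x_0)}{n}-f(x_0)\right|^pdx_0\to\mathbb{E}|Z-1|^p\int_Af(x)^p\,dx.$$

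*For $p<2$, the same holds for $\widehat\lambda_D$.*

*(iii) If $f$ is bounded and $x_0\in A$ is a Lebesgue point of $f$ with $f(x_0)>0$, then*

$$n^{-1}\,\mathbb{E}\,\widehat\lambda_E(x_0)\to f(x_0),\qquad n^{-2}\operatorname{Var}\widehat\lambda_E(x_0)\to c_df(x_0)^2.$$

In (i) and (ii), the function $f$ may be discontinuous, unbounded, and zero on an arbitrary set, and the integrals run over the entire window. For square integrable $f$, the integrated mean squared error is thus $n^2(c_d\int_Af^2+o(1))$. For every integrable $f$, the integrated mean absolute error is $n(\mathbb{E}|Z-1|\int_Af+o(1))$, with or without edge correction. To leading order, neither depends on the smoothness of $f$.

## 5 Discussion

We showed that the constant $c_d$ in Eq. 1 governs the asymptotic variance of the edge corrected DTFE for all square integrable Poisson intensity functions. We also bounded the moments of the estimator for locally stable processes.

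Since $c_d>0$ (see the Appendix), the estimator is not consistent. It can be made so by thinning and averaging, as Moradi et al. (2019) proposed for the Voronoi estimator. Assign the points of $\Phi_n$ independently and uniformly to $k$ groups, and add the $k$ edge corrected estimators. The groups are independent Poisson processes with intensity function $(n/k)f$. If $f$ is square integrable and $n/k\to\infty$, Theorem 2(i) shows that the sum has integrated mean squared error $n^2(k^{-1}c_d\int_Af^2+o(1))$. This is $o(n^2)$ when also $k\to\infty$.

We made no attempt to optimise $C(d,p)$, and we give no rates of convergence. We do not know whether the limits in Theorem 2(iii) hold almost everywhere for all unbounded square integrable $f$.

## Appendix: Proofs

For a finite set $T$, write $V(T)=|\operatorname{conv}T|$. The letter $C$ denotes finite constants that may change from line to line. Up to the end of the proof of Theorem 1, they depend only on $d$ and the exponents involved.

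### Three Geometric Lemmas

The first lemma uses the classical link between empty balls and convex hulls of inverted points (Brown 1979).

**Lemma 1** *Let $\varphi\ni0$ be a finite pattern of at least $d+1$ points in general quadratic position. Let $r_1\le r_2\le\cdots$ be the norms of its non-zero points, and set*

$$W=W(0\mid\varphi),\qquad P=\operatorname{conv}\left(\{0\}\cup\{z/\|z\|^2:z\in\varphi\setminus\{0\}\}\right).$$

*(a) $|W|\ge|P|\,(r_1\cdots r_d)^2$.*

*(b) If $T\subset\varphi$ lies on the boundary of an open ball whose intersection with $\varphi$ is $\{0\}$, then $|W|\ge V(T\cup\{0\})$.*

*(c) If $0$ is an inner point, then $(d+1)|W|\ge|P|\,(r_1\cdots r_{d-1})^2\,r_d\,r_{d+1}$.*

*Proof* Write $\varphi'=\varphi\setminus\{0\}$ and $h_a(z)=\|z\|^2-2\langle a,z\rangle$. The set $\{h_a<0\}$ is the open ball with centre $a$ that has the origin on its boundary. Fix $c\in\mathbb{R}^d$ such that $h_c>0$ on $\varphi'$. Put $z^*=z/h_c(z)$, and let $P_c$ be the convex hull of the origin and the points $z^*$, $z\in\varphi'$. For every $v\in\mathbb{R}^d$ and $z\in\varphi'$,

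$$h_{c+v/2}(z)=h_c(z)\,(1-\langle v,z^*\rangle).$$

Thus $\langle v,\cdot\rangle\le1$ on $P_c$ if and only if the ball $\{h_{c+v/2}<0\}$ contains no point of $\varphi$. Also, $\langle v,z^*\rangle=1$ if and only if $z$ is on the boundary of this ball. By general position, the facets of $P_c$ that do not contain the origin are therefore exactly the simplices $\operatorname{conv}\{z^*:z\in S\}$, where $S\subset\varphi'$ runs through the $d$-point sets for which $\operatorname{conv}(S\cup\{0\})$ is a Delaunay cell. Decomposing $P_c$ into pyramids over these facets gives

$$|P_c|=\sum_S\frac{V(S\cup\{0\})}{\prod_{z\in S}h_c(z)},\qquad\text{whereas}\qquad|W|=\sum_SV(S\cup\{0\}). \tag{7}$$

For (a), take $c=0$. Every denominator in Eq. 7 is at least $(r_1\cdots r_d)^2$.

For (b), let the ball be $b(c,R)$. Then $h_c\ge\eta:=R^2-\|c\|^2>0$ on $\varphi'$, with equality on $T$. Hence $\eta^{-d}V(T\cup\{0\})\le|P_c|\le\eta^{-d}|W|$.

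For (c), let $Y=\{y_1,\dots,y_d\}\subset\varphi'$ with $\|y_i\|=r_i$. Put $\sigma=\operatorname{conv}(Y\cup\{0\})$ and $\rho=r_{d+1}/r_d\ge1$. When $c=0$, every $S\ne Y$ has denominator at least $\rho^2(r_1\cdots r_d)^2$ in Eq. 7. Consequently,

$$\rho\,(r_1\cdots r_d)^2|P|\le\rho\,|\sigma|\,1\{\sigma\text{ is a Delaunay cell}\}+|W|.$$

It remains to show that $\rho|\sigma|\le d|W|$ when $\sigma$ is a Delaunay cell.

Let $a$ be the circumcentre of $\sigma$, so that $h_a=0$ on $Y$ and $h_a>0$ on $\varphi'\setminus Y$. Let $\ell$ be the linear form that equals $1$ on $Y$. As $0$ is inner, $\ell$ is negative at some point of $\varphi'$. Therefore

$$\eta=\min\left\{\frac{h_a(z)}{1-\ell(z)}:z\in\varphi',\ \ell(z)<1\right\}$$

is well-defined, positive, and attained at some $z_0\in\varphi'\setminus Y$. The set $\{h_a<\eta(1-\ell)\}$ is an open ball. It contains $0$, contains no point of $\varphi'$, and has $Y\cup\{z_0\}$ on its boundary. By (b), $|W|\ge V(Y\cup\{0,z_0\})$.

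Write $z_0=\sum_i\alpha_iy_i$. Since $r_{d+1}\le\|z_0\|\le r_d\sum_i|\alpha_i|$, some $|\alpha_i|$ is at least $\rho/d$. Replacing the vertex $y_i$ of $\sigma$ by $z_0$ multiplies the volume by $|\alpha_i|$. Hence $|W|\ge\rho|\sigma|/d$. ∎

The next lemma replaces nearest neighbours by neighbours in a linear order. Its proof adapts the shifted grid argument of Chan (1998). See Chan et al. (2020) for the use of such orders in nearest neighbour search. Given a total order, a *block* of $\varphi$ is a set of consecutive points of $\varphi$.

**Lemma 2** *Let $m=d(d+1)+1$ and $K=4m\sqrt d$. There are $m$ measurable total orders on $A$ with the following property. Let $\varphi\subset A$ be finite with more than $k$ points, where $k\le d+1$. Let $x\in\varphi$, and let $r_i$ be the distance from $x$ to its $i$-th nearest neighbour. Then there are distinct $y_1,\dots,y_k\in\varphi\setminus\{x\}$ with $\|y_i-x\|\le Kr_i$ such that $\{x,y_1,\dots,y_k\}$ is a block for one of the orders.*

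*Proof* Fix $L>2m\operatorname{diam}A$. For $j=0,\dots,m-1$ and integers $l\ge0$, the $j$-cubes of level $l$ are

$$L\,\frac jm\,(1,\dots,1)+L2^{-l}\left(\iota+[0,1)^d\right),\qquad\iota\in\mathbb{Z}^d.$$

For fixed $j$, these partitions are nested. Encode a point by the indices $\iota$ of its $j$-cubes at levels $0,1,2,\dots$, and order the codes lexicographically. This is the $j$-th order. Every $j$-cube is an interval for it.

For $i\le k$, choose the level $l=l_i\ge0$ with $2mr_i<L2^{-l}\le4mr_i$. In each coordinate, the walls of the $j$-cubes of this level lie at the points of $L2^{-l}m^{-1}(2^lj+m\mathbb{Z})$. Since $m$ is odd, these $m$ sets are pairwise disjoint. A closed interval of length $2r_i<L2^{-l}m^{-1}$ meets at most one of them. So, for all but at most $d$ values of $j$, the closed ball of radius $r_i$ around $x$ lies in a single $j$-cube $Q_i$ of level $l_i$.

As $dk<m$, one value of $j$ works for all $i\le k$. Then $Q_1\subseteq\cdots\subseteq Q_k$, the diameter of $Q_i$ is at most $Kr_i$, and $\varphi\cap Q_i$ is a block of at least $i+1$ points. We can therefore choose $y_i\in\varphi\cap Q_i$ inductively as the immediate predecessor or successor of the block $\{x,y_1,\dots,y_{i-1}\}$. ∎

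The third lemma is the standard observation that a face of maximal volume yields bounded coordinates. Related estimates for small simplices are used by Bienkowski et al. (2005). A single point has $0$-volume one.

**Lemma 3** *Let $F$ be a set of $d$ affinely independent points, $u\in F$ and $t>0$. There is a parallelepiped $\Pi_t(u,F)$ of volume $2^dd!\,t$ that contains every point $y$ such that $V(F\cup\{y\})\le t$ and no replacement of a point of $F\setminus\{u\}$ by $y$ increases the $(d-1)$-volume of $\operatorname{conv}F$.*

*Proof* Let $v$ be this $(d-1)$-volume and $e$ a unit normal to the affine hull of $F$. Write $y-u=\sum_{z\in F\setminus\{u\}}\alpha_z(z-u)+se$. Replacing $z$ by $y$ gives a simplex whose orthogonal projection on the affine hull of $F$ has $(d-1)$-volume $|\alpha_z|v$. Hence $|\alpha_z|\le1$. Moreover $|s|\le dt/v$. These constraints define a parallelepiped of volume $2^{d-1}(d-1)!\,v\cdot2dt/v$. ∎

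### Proof of Theorem 1

We first count the small contiguous Voronoi cells.

**Lemma 4** *Let $\Phi$ be locally stable with bound $\beta$, and let $1\le\gamma<2$. For all $t>0$,*

$$\mathbb{E}\,\#\{x\in I:|W(x)|<t\}\le C\int_A\min\{1,t\beta(x)\}^\gamma\,\lambda(x)\,dx. \tag{8}$$

*For $\gamma=1$, the set $I$ may be replaced by $\Phi\cap A$, the count being zero if $N(A)\le d$.*

*Proof* Fix one of the orders of Lemma 2. Let $\mathcal B_k(\varphi)$ be the set of pairs $(u,B)$ in which $B$ is a block of $k$ points of $\varphi\cap A$ and $u\in B$ maximises $\beta$ over $B$. Write $\mathcal B_k=\mathcal B_k(\Phi)$, and let $w\ge0$ be measurable. A point lies in at most $k$ blocks of size $k$, so

$$\mathbb{E}\sum_{(u,B)\in\mathcal B_k}w(u)\le k\int_Aw\lambda. \tag{9}$$

If $(u,B)\in\mathcal B_{k+1}(\varphi)$ and $y\in B\setminus\{u\}$, then $(u,B\setminus\{y\})\in\mathcal B_k(\varphi\setminus\{y\})$ and $\beta(y)\le\beta(u)$. For measurable $\chi\ge0$, apply Eq. 4 to

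$$h(y,\varphi)=\sum_{(u,F)\in\mathcal B_k(\varphi)}1\{\beta(y)\le\beta(u)\}\,\chi(u,F,y).$$

This yields

$$\mathbb{E}\sum_{(u,B)\in\mathcal B_{k+1}}\ \sum_{y\in B\setminus\{u\}}\chi(u,B\setminus\{y\},y)\le\mathbb{E}\sum_{(u,F)\in\mathcal B_k}\beta(u)\int_{\mathbb{R}^d}\chi(u,F,y)\,dy. \tag{10}$$

*Blocks of $d+1$ points.* Let $\tau>0$ be a measurable function, and let $(u,T)\in\mathcal B_{d+1}$ satisfy $V(T)\le\tau(u)$. Choose $y\in T\setminus\{u\}$ so that $F=T\setminus\{y\}$ spans the largest $(d-1)$-volume. By Lemma 3, $y\in\Pi_{\tau(u)}(u,F)$. Where $\tau(u)\beta(u)\ge1$, use Eq. 9. Elsewhere, use Eq. 10 with $\chi=w(u)1\{y\in\Pi_{\tau(u)}(u,F)\}$, followed by Eq. 9. We obtain

$$\mathbb{E}\sum_{(u,T)\in\mathcal B_{d+1}}w(u)\,1\{V(T)\le\tau(u)\}\le C\int_Aw\min\{1,\tau\beta\}\,\lambda. \tag{11}$$

For $\tau=s/\beta$ on $\{\beta>0\}$, the right hand side is $C\min\{1,s\}\int_Aw\lambda$. Since $0\le\gamma-1<1$, integration over $s$ (or Eq. 9 if $\gamma=1$) gives

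$$\mathbb{E}\sum_{(u,T)\in\mathcal B_{d+1}}w(u)\,(\beta(u)V(T))^{1-\gamma}\le C\int_Aw\lambda. \tag{12}$$

*Blocks of $d+2$ points.* For a set $B$ of $d+2$ points, put

$$\Delta(B)=\min_{z,z'\in B,\ z\ne z'}\left(V(B\setminus\{z\})\,V(B\setminus\{z'\})\right)^{1/2}.$$

Given $(u,B)\in\mathcal B_{d+2}$, choose $y\in B\setminus\{u\}$ so that $T=B\setminus\{y\}$ has the largest $V(T)$. Let $(\alpha_z)_{z\in T}$ be the barycentric coordinates of $y$ with respect to $T$, and set $\alpha_y=1$. Then $V(B\setminus\{z\})=|\alpha_z|V(T)$ for all $z\in B$. In particular, $|\alpha_z|\le1$ for $z\in T\setminus\{u\}$.

Now fix $u$ and $T$, and parametrise $y$ by the $d$ coordinates $\alpha_z$, $z\in T\setminus\{u\}$. The Jacobian is $d!\,V(T)$, so

$$\int\frac{1\{|\alpha_z|\le1\text{ for all }z\in T\setminus\{u\}\}}{\Delta(T\cup\{y\})^{\gamma}}\,dy\le d!\,V(T)^{1-\gamma}\sum_{z\ne z'}\int_{[-1,1]^d}|\alpha_z\alpha_{z'}|^{-\gamma/2}\,d\alpha.$$

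The integrals on the right depend only on $d$ and $\gamma$, and they are finite because $\gamma/2<1$. Indeed, for $d\ge2$ any two barycentric coordinates have linearly independent gradients, and for $d=1$ they vanish at different points. Take $\chi$ in Eq. 10 to be $w(u)\beta(u)^{-\gamma}$ times the integrand on the left. Together with Eq. 12, this gives

$$\mathbb{E}\sum_{(u,B)\in\mathcal B_{d+2}}w(u)\,(\beta(u)\Delta(B))^{-\gamma}\le C\int_Aw\lambda.$$

For the choice $w=(t\beta)^\gamma1\{t\beta<1\}$, we have

$$1\{\Delta(B)\le t\}\le1\{t\beta(u)\ge1\}+w(u)\,(\beta(u)\Delta(B))^{-\gamma}.$$

Treating the first term by Eq. 9, we arrive at

$$\mathbb{E}\sum_{(u,B)\in\mathcal B_{d+2}}1\{\Delta(B)\le t\}\le C\int_A\min\{1,t\beta\}^\gamma\,\lambda. \tag{13}$$

*From cells to blocks.* Let $x\in I$, so that $N(A)\ge d+2$. Take the block $B=\{x,y_1,\dots,y_{d+1}\}$ given by Lemma 2, and translate $x$ to the origin. The polytope $P$ of Lemma 1 contains $0$ and the points $y_i/\|y_i\|^2$. Hence, for $k\in\{d,d+1\}$,

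$$V(\{0,y_1,\dots,y_{d-1},y_k\})\le K^{2d}\,|P|\,(r_1\cdots r_{d-1})^2\,r_k^2.$$

Taking the geometric mean over $k$ and using Lemma 1(c), we find that $\Delta(B)\le(d+1)K^{2d}|W(x)|$. A block is assigned in this way to at most $d+2$ points $x$. Summing Eq. 13 over the $m$ orders, with $(d+1)K^{2d}t$ in place of $t$, proves Eq. 8.

If $N(A)>d$ and $x\in\Phi\cap A$ is arbitrary, the same argument with Lemma 1(a) gives a block $T\ni x$ of $d+1$ points with $V(T)\le K^{2d}|W(x)|$. The last claim then follows from Eq. 11. ∎

To prove the theorem, choose $\gamma\in[1,2)$ such that $\delta:=\gamma+1-p>0$, and put $t_0=(d+1)/M$. At most $d+1$ terms in the sum defining $\widehat\lambda_I(x_0)$ are non-zero. Bounding each by the largest one and integrating over $x_0$ gives

$$\int_A\widehat\lambda_I(x_0)^p\,1\{\widehat\lambda_I(x_0)>M\}\,dx_0\le(d+1)^p\sum_{x\in I}|W(x)|^{1-p}\,1\{|W(x)|<t_0\}.$$

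For $v>0$,

$$v^{1-p}1\{v<t_0\}=t_0^{1-p}1\{v<t_0\}+(p-1)\int_0^{t_0}t^{-p}1\{v<t\}\,dt.$$

By Eq. 8, the expectation of the sum is therefore at most $C\int_A\lambda\,\beta^{p-1}g(t_0\beta)$, where $g(0)=0$ and, for $s>0$,

$$g(s)=s^{1-p}\min\{1,s\}^\gamma+(p-1)\int_0^st^{-p}\min\{1,t\}^\gamma\,dt=\frac\gamma\delta\min\{1,s\}^\delta.$$

This proves Eq. 5, and Eq. 6 follows by letting $M\downarrow0$. If $p<2$, we may take $\gamma=1$ and sum over all points of $\Phi\cap A$, which proves the statement about $\widehat\lambda_D$. ∎

### Proof of Corollary 1

Almost surely, the Delaunay cells of $\Phi$ form a locally finite tessellation of $\mathbb{R}^d$ (Schneider and Weil 2008, Section 10.2). In this proof, $\widehat\lambda_D$ is computed from the whole of $\Phi$. By the Campbell–Mecke formula, for $j\in\{0,1\}$,

$$\mathbb{E}\left[\widehat\lambda_D(0)^{j+1}\right]=\mathbb{E}\sum_{x\in\Phi}\frac{1\{0\in W(x\mid\Phi)\}}{|W(x\mid\Phi)|}\,\widehat\lambda_D(0)^j=\lambda\,\mathbb{E}_0\left[\frac1{|W(0\mid\Phi)|}\int_{W(0\mid\Phi)}\widehat\lambda_D(y)^j\,dy\right].$$

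These are the two identities.

Let $R(x_0)<\infty$ be the largest distance from $x_0$ to a point of a cell $W(x\mid\Phi)$ that contains $x_0$. Take $A=b(0,2L)$. A Delaunay cell of $\Phi$ that lies in $A$ is also a Delaunay cell of $\Phi\cap A$, and the cells around a point of $\Phi$ fill a neighbourhood of that point. So $\widehat\lambda_I(x_0)=\widehat\lambda_D(x_0)$ whenever $\|x_0\|<L$ and $R(x_0)<L$. Stationarity and Eq. 6 give

$$\mathbb{E}\left[\widehat\lambda_D(0)^p\,1\{R(0)<L\}\right]\le2^dC(d,p)\,\lambda\beta^{p-1}.$$

Let $L\to\infty$ to conclude. ∎

### Proof of Theorem 2

Put $X_n=\widehat\lambda_I/n$ and $Y_n=\widehat\lambda_E/n$, and extend $f$ by zero outside $A$. Let $\mu$ be the product of Lebesgue measure on $A$ and the underlying probability measure.

*Localisation.* Let $G_R$ be the event that every open ball of radius $R$ contained in $b(0,4R)$ contains a point of the pattern. Suppose that $G_R$ occurs and that $\|y\|\le2R$. An open half-space, or an open ball of radius at least $R$, with $y$ in its closure contains a ball of radius $R$ inside $b(0,4R)$. It therefore contains a point of the pattern.

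Taking $y=0$ shows that the origin lies in a Delaunay cell with vertices in $b(0,2R)$. Taking for $y$ one of these vertices shows that it is an inner point and that all cells around it have their closed circumballs in $b(0,4R)$. On $G_R$, the values $\widehat\lambda_I(0)$ and $\widehat\lambda_D(0)$ thus coincide and are determined by the points in $b(0,4R)$.

Choose an $R/2$-net in the closure of $b(0,3R)$, of cardinality depending only on $d$. If $G_R$ fails, one of the balls of radius $R/2$ centred at the net points is empty. Hence $\mathbb{P}(G_R)\to1$ as $R\to\infty$ for a unit intensity Poisson process.

*Convergence in distribution.* Let $x_0\in A$ be a Lebesgue point with $f(x_0)>0$. The intensity function of $(nf(x_0))^{1/d}(\Phi_n-x_0)$ tends to $1$ in $L^1(b(0,4R))$ for each $R$. This process can therefore be coupled with a unit intensity Poisson process so that they agree on $b(0,4R)$ with probability tending to one. By localisation,

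$$X_n(x_0)\to f(x_0)Z\quad\text{in distribution}. \tag{14}$$

Fatou's lemma and $\mathbb{E}Z=1$ give $\liminf_n\int_{\{f>0\}}\mathbb{E}X_n\ge\int_Af$. Mass preservation reads $\int_A\mathbb{E}X_n+\mathbb{E}H/n=\int_Af$. It follows that

$$\int_{A\cap\{f=0\}}\mathbb{E}X_n\to0,\qquad\mathbb{E}H/n\to0.$$

All moments of $H/n\le N(A)/n$ are bounded in $n$, so all moments of $Y_n-X_n=H/(n|A|)$ tend to zero. In particular, Eq. 14 also holds for $Y_n$. Moreover, $\widehat\lambda_D/n-X_n$ is non-negative with $\mu$-integral $\mathbb{E}H/n\to0$.

Let $U_n$ be either $Y_n$ or $\widehat\lambda_D/n$. By the above and dominated convergence,

$$\int_A\left|\mathbb{E}\,\psi(x_0,U_n(x_0))-\mathbb{E}\,\psi(x_0,f(x_0)Z)\right|dx_0\to0 \tag{15}$$

for every bounded measurable $\psi$ that is Lipschitz in its second argument, uniformly in the first.

*Parts (i) and (ii).* Let $1\le p<3$ and $\int_Af^p<\infty$. Apply Eq. 5 with $\beta=\lambda=nf$ and threshold $nM$ to get

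$$\int X_n^p\,1\{X_n>M\}\,d\mu\le C\int_Af^p\min\{1,f/M\}^\delta.$$

The right hand side does not depend on $n$ and tends to zero as $M\to\infty$. So $(X_n^p)$, and with it $(Y_n^p)$, is uniformly $\mu$-integrable. For $p<2$, the same holds for $((\widehat\lambda_D/n)^p)$, since $\widehat\lambda_D\le d/|A|$ when $N(A)\le d$. As $\mathbb{E}Z^p<\infty$, truncation extends Eq. 15 to $\psi(x_0,s)=|s-f(x_0)|^p$. This proves (ii).

For $p=2$, the choice $\psi(x_0,s)=s^2$ likewise gives $\mathbb{E}Y_n^2\to(1+c_d)f^2$ in $L^1(A)$. By Eq. 15, $\mathbb{E}\min\{Y_n,M\}\to\mathbb{E}\min\{fZ,M\}$ in $L^1(A)$, and hence, by boundedness, in $L^2(A)$. By Jensen's inequality,

$$\int_A\left(\mathbb{E}Y_n-\mathbb{E}\min\{Y_n,M\}\right)^2\le\int Y_n^2\,1\{Y_n>M\}\,d\mu,$$

which is small uniformly in $n$ for large $M$. The same estimate applies to $fZ$. Thus $\mathbb{E}Y_n\to f$ in $L^2(A)$, and so $\operatorname{Var}Y_n\to c_df^2$ in $L^1(A)$.

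For the last claim in (i), we check that $c_d>0$. If $D$ is the Delaunay cell containing the origin, then $Z\le(d+1)/|D|$. By the Mecke formula, the vertices of $D$ have a positive density on the set of simplices with the origin in their interior. So $|D|$ is unbounded, and $Z$, which has mean one, is not constant. The variance is lower semicontinuous under convergence in distribution, being half the mean squared difference of two independent copies. Hence Eq. 14 for $Y_n$ and Fatou's lemma give $\liminf_n\int_A\operatorname{Var}Y_n\ge c_d\int_Af^2$ for every integrable $f$.

*Part (iii).* Take $x_0=0$ and fix $2<p<q<3$. In view of Eq. 14 and the bounds on $Y_n-X_n$, it suffices to show that $\mathbb{E}X_n(0)^p$ is bounded for large $n$. Constants may now depend on $f$ and $A$.

Suppose that $z_0,\dots,z_{d+1}\in b(0,1)$ are in general position and $V(\{0,z_0,\dots,z_{d+1}\})\le t$. Choose $d-1$ of them that, together with $0$, form a set $F$ spanning the largest $(d-1)$-volume. By Lemma 3, the other three lie in $\Pi_t(0,F)$. Such tuples therefore have measure at most $Ct^3$, whence

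$$\int_{b(0,1)^{d+2}}V(\{0,z_0,\dots,z_{d+1}\})^{-q}\,dz<\infty.$$

Let $x$ be an inner point with $0\in W(x)$. Deleting $x$ does not change the convex hull. So, almost surely, $0$ lies in the interior of a Delaunay cell $\operatorname{conv}T$ of $\Phi_n\setminus\{x\}$ with vertex set $T$. The circumball of this cell contains $x$. Otherwise $\operatorname{conv}T$ would be the cell of $\Phi_n$ containing $0$, although $x\notin T$. Lemma 1(b), applied at $x$, gives

$$|W(x)|\ge V(T\cup\{x\})=V(T\cup\{x,0\}).$$

Also $T\subset W(x)$, because each cell of $\Phi_n$ without vertex $x$ is a cell of $\Phi_n\setminus\{x\}$ other than $\operatorname{conv}T$, and so misses the interior of $\operatorname{conv}T$.

Let $G$ be an event on which all cells $W(x)$ containing $0$ lie in $b(0,R)$. On $G$,

$$X_n(0)^q\le\left(\frac{d+1}n\right)^q\sum_BV(B\cup\{0\})^{-q},$$

where $B$ runs through the $(d+2)$-point subsets of $\Phi_n\cap b(0,R)$. The Mecke formula, the boundedness of $f$ and scaling yield

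$$\mathbb{E}\left[X_n(0)^q\,1_G\right]\le C\,(nR^d)^{d+2-q}. \tag{16}$$

Since $0$ is a Lebesgue point, there is $\varepsilon>0$ such that, for $R\le\varepsilon$, the average of $f$ over any ball of radius $R/2$ in $b(0,4R)$ is at least $f(0)/2$. The net argument above gives $\mathbb{P}(G_R^c)\le C\exp(-\kappa nR^d)$ for these $R$ and some $\kappa>0$.

Let $n\ge\varepsilon^{-d}$ and $R_k=2^kn^{-1/d}$, and let $k_n\ge1$ be the first index with $R_k>\varepsilon$. Put $E_k=G_{R_k}$ for $0\le k<k_n$, and let $E_{k_n}$ be the certain event. Apply Eq. 16 with $R=4R_k$ for $k<k_n$, and with $R=\operatorname{diam}A\le CR_{k_n}$ for $k=k_n$. This gives $\mathbb{E}[X_n(0)^q1_{E_k}]\le C2^{kd(d+2-q)}$ for all $k\le k_n$. The events $E_0$ and $E_k\cap E_{k-1}^c$, $1\le k\le k_n$, cover the probability space. By Hölder's inequality,

$$\mathbb{E}X_n(0)^p\le C+C\sum_{k\ge1}2^{kd(d+2-q)p/q}\exp\left(-\kappa(1-p/q)\,2^{(k-1)d}\right),$$

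which is finite and independent of $n$. ∎

### Proof of Proposition 1

We first show that

$$J(S):=\int_{S^{d+1}}V(\{z_0,\dots,z_d\})^{-1}\,dz=\infty$$

for every bounded Borel set $S$ of positive volume. Let $v$ be the $(d-1)$-volume of the simplex spanned by $z_1,\dots,z_d$. Then $V(\{z_0,\dots,z_d\})$ is $v/d$ times the distance from $z_0$ to the hyperplane through these points.

By the affine Blaschke–Petkantschin formula (Schneider and Weil 2008, Theorem 7.2.7), integration over $z_1,\dots,z_d$ equals, up to a positive constant, integration over hyperplanes and over $d$ points in the hyperplane with weight $v$. This weight cancels. So $J(S)$ is a positive multiple of

$$\int_{\|e\|=1}\int_{\mathbb{R}}\int_{\mathbb{R}}\frac{m_e(s)^d\,m_e(s')}{|s-s'|}\,ds'\,ds\,de,$$

where $m_e(s)$ is the $(d-1)$-volume of $\{z\in S:\langle e,z\rangle=s\}$. For $d=1$, this representation is immediate. If $s$ is a Lebesgue point of $m_e$ with $m_e(s)>0$, each set $\{s':2^{-k-1}<|s-s'|\le2^{-k}\}$ with $k$ large contributes at least $m_e(s)/2$ to $\int m_e(s')|s-s'|^{-1}ds'$. Such $s$ form a set of positive measure for every $e$. Hence $J(S)=\infty$.

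Choose $S\subset A$ of positive volume on which $\lambda$ is bounded away from zero. If $N(A)=d+1$, then $\int_A\widehat\lambda_D^2=(d+1)^2/V(\Phi\cap A)$. So $\int_A\mathbb{E}\widehat\lambda_D^2$ is at least a positive multiple of $J(S)$. The estimator vanishes when $N(A)=0$, and the Cauchy–Schwarz inequality therefore gives

$$\operatorname{Var}\widehat\lambda_D(x_0)\ge e^{-\Lambda(A)}\,\mathbb{E}\left[\widehat\lambda_D(x_0)^2\right].$$

This proves the first claim.

For the second, take $S$ to be a ball. Suppose that $\Phi\cap A$ consists of a set $T\subset S$ of $d+1$ points and one point $x$ in the interior of $\operatorname{conv}T$. Then $W(x)=\operatorname{conv}T$ and $\int_A\widehat\lambda_I^3=V(T)^{-2}$. Integration over $x$ contributes at least a positive multiple of $V(T)$. Thus $\int_A\mathbb{E}\widehat\lambda_I^3$ is also at least a positive multiple of $J(S)$. ∎
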